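# Canonical amplitude estimation without a rounding promise, with applications to anomaly detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum algorithms for anomaly detection use amplitude estimation to write estimates into registers, and then treat each estimate as a definite function of the data. Ordinary amplitude estimation does not have this property, and a classical algorithm that has it must read a constant fraction of the data. We ask whether a quantum algorithm can do better for an arbitrary circuit. For every circuit that makes $q$ queries to $N$ entries of any length, we compute one fixed $\varepsilon$-approximation of its acceptance probability, on every input, with $\tilde O(N(\varepsilon N)^{-c/q^4})$ queries, where $c>0$ is absolute. We also prove that $\Omega(N^{q/(q+1)})$ queries can be necessary. Thus a polynomial saving is available for every constant $q$, and in general none is available for $q=\log N$. In particular, every promise problem of constant quantum query complexity extends to a total function of polynomially sublinear quantum query complexity. For anomaly detection by density estimation and by kernel principal component analysis, we obtain canonical scores with a quadratic saving, which is optimal up to logarithms at constant accuracy.

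## I. Introduction

Anomaly detection asks whether a new observation is consistent with a set of normal ones [1]. Two standard scores are the log-likelihood under a fitted Gaussian density (ADDE) and a proximity measure derived from kernel principal component analysis (ADKPCA) [2]. Both are built from averages over the training set.

Amplitude estimation [3] is the main quantum tool for such averages. Following Liu and Rebentrost [4] and Liang et al. [5], Guo et al. [6] used it to estimate both scores. They point out that a controlled rotation needs a digital-encoded control, and they supply these controls through states of the form $\sum_j|j\rangle|\hat\mu_j\rangle$. Such a state requires the estimate to have a single value for each data set. We call such an estimate *canonical*. The same property makes a detector return the same verdict in every run.

Rall [7] showed that canonical estimates are impossible for a continuously varying black box, unless the amplitude is promised to avoid the rounding boundaries. Shifting the boundaries at random [8] makes the result depend on the shift. For a finite data set one can always read all $N$ entries. Classical canonical algorithms, also called pseudo-deterministic [9], need $\Omega(N)$ queries even for the mean [10].

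For quantum algorithms, Aaronson, Gur and Li [11], building on Ref. [12], proved a general bound of $O((R+V)\sqrt N)$ for search problems on bits. Here $R$ is the randomized complexity and $V$ is the cost of verifying an answer deterministically. For estimation $V=\Omega(N)$, so this bound gives nothing. Moreover, one quantum query can already be worth about $\sqrt N$ classical ones [13]. Ref. [11] also exhibits a search problem with $R=O(1)$ whose canonical solutions need $\Omega(N)$ quantum queries.

In this paper, we bound the cost of canonical estimation for arbitrary circuits from both sides. Write its worst case over $q$-query circuits, at small constant error, as $N^{1-\gamma(q)+o(1)}$. Our main results, Theorems 1 and 2, give

$$\frac1{7000\,q^4}\le\gamma(q)\le\frac1{q+1}.\tag{1}$$

The algorithm does not simulate the circuit classically. It chooses the rounding boundaries as a canonical function of the data and then runs ordinary amplitude estimation. It uses the reduction from range avoidance to minimum finding of Korten and Pitassi [14], which builds on Refs. [15]. That reduction has been used to derandomize classical promise classes [14,16]. We combine a shallow version of it with quantum subset finding [17], and reuse the initial state as in nested quantum walks [18]. The lower bound combines a Ramsey argument, in the spirit of Yao [19], with the $k$-sum bound of Belovs and Špalek [20].

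Sec. II reviews the scores and the tools. Sec. III gives the algorithm and its analysis, and Sec. IV gives the lower bound. Sec. V treats ADDE and ADKPCA, and Sec. VI concludes. Appendix A analyzes the digital-encoded state of Ref. [6].

## II. Review of the scores and of the tools

### A. ADDE and ADKPCA

Let $\boldsymbol x^1,\dots,\boldsymbol x^M\in\mathbb R^d$ be the training points and $\boldsymbol x^0$ the new point. If feature $j$ has empirical mean $\mu_j$ and variance $\sigma_j^2$, the ADDE score is

$$\ln P(\boldsymbol x^0)=-\frac12\sum_{j=1}^d\Big[\ln(2\pi\sigma_j^2)+\frac{(x_j^0-\mu_j)^2}{\sigma_j^2}\Big].\tag{2}$$

For a kernel with feature map $\phi$, let $\mu$ and $S$ be the training averages of $\phi$ and $\phi\phi^T$. The ADKPCA score is

$$f(\boldsymbol x^0)=\|z\|^2-\frac M{M-1}\,z^T(S-\mu\mu^T)z,\qquad z=\phi(\boldsymbol x^0)-\mu.\tag{3}$$

Ref. [6] treats the linear kernel.

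### B. Canonical estimates

The input $x=(x_1,\dots,x_N)$ has entries of $b$ bits and is accessed by $|i\rangle|z\rangle\mapsto|i\rangle|z\oplus x_i\rangle$. An entry may be a matrix element or a whole data point. We count only oracle calls. The notation $\tilde O$ hides a fixed power of $\log N$ and does not depend on $b$.

An algorithm is a *canonical $\varepsilon$-estimator* of $p(x)$ if there is a function $F$ with $|F(x)-p(x)|\le\varepsilon$ such that, on every input, the algorithm outputs $F(x)$ with probability at least $2/3$.

We use four standard facts.

(F1) The acceptance probability of a $q$-query circuit is a sum of functions that each depend on at most $2q$ entries [21].

(F2) Amplitude estimation approximates this probability within $1/G$, with failure probability $\delta$, using $O(qG\log(1/\delta))$ queries. If the marked part of a state has probability at least $1/\nu$, amplitude amplification finds a marked outcome with constant probability. It uses one copy of the state and $O(\sqrt\nu)$ reflections about it [3].

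(F3) Suppose a circuit outputs a fixed value with probability at least $1-\delta$. Copying the output and reversing the circuit writes this value and restores all other registers, up to norm error $O(\sqrt\delta)$ [22].

(F4) Suppose some input has $s$ entries, each of which can be changed alone so as to change $F$. Then computing $F$ takes $\Omega(\sqrt s)$ quantum queries [22] and $\Omega(s)$ classical queries.

By majority voting and (F3), canonical estimators indexed by $j$ implement the garbage-free map $|j\rangle|0\rangle\mapsto|j\rangle|F_j(x)\rangle$ to error $\delta$, with overhead $O(\log(1/\delta))$.

### C. Range avoidance

The next lemma is the reduction of Refs. [14,15], written for a tree of arbitrary arity. We include the proof because the cost of a comparison matters.

**Lemma 1.** *Let $a\ge2$, $D\ge1$, $K=a^D$ and $C=(C_1,\dots,C_a):[K]\to[K]^a$. There is a point outside the range of $C$, determined by $C$ alone, that can be computed by evaluating $C$ at most $D$ times and finding the minima of at most $aD+1$ linear orders on $[K]$. A comparison in any of these orders takes at most $3D$ evaluations of $C$.*

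*Proof.* Identify $[K]$ with the strings $[a]^D$. For $w\in[K]$ and a string $u$, define $w\cdot u$ by $w\cdot\emptyset=w$ and $w\cdot(ui)=C_i(w\cdot u)$. Define an order $\prec_u$ for each string $u$ of length at most $D$:

- If $|u|=D$, put $u\cdot u$ last and keep the natural order on the other elements.
- If $|u|<D$, order the elements $w$ lexicographically by $(C_1(w),\dots,C_a(w),w)$. Use $\prec_{ui}$ in coordinate $i$ and the natural order in the last coordinate.

A comparison descends into the first coordinate in which the two values of $C$ differ. It costs two evaluations per level and $D$ more at a leaf.

Let $v_u$ be the minimum of $\prec_u$, let $y_u=(v_{u1},\dots,v_{ua})$, and let $z=v_\emptyset$. The tuple $y_u$ is lexicographically first in $[K]^a$. Hence, if $y_u$ lies in the range of $C$, then $C(v_u)=y_u$.

Suppose $C(v_u)=y_u$ for every proper prefix $u$ of $z$. By induction, $z\cdot u=v_u$ for all prefixes $u$, so $z\cdot z=v_z$. This is impossible, since $z\cdot z$ is last in $\prec_z$. Output $y_u$ for the shortest prefix $u$ with $C(v_u)\ne y_u$. ∎

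## III. A canonical amplitude estimation algorithm

**Theorem 1.** *Let $p(x)$ be the acceptance probability of a quantum circuit that makes $q\ge1$ queries to $N$ entries of any length, and let $1/N\le\varepsilon\le1$. Then $p$ has a canonical $\varepsilon$-estimator that makes*

$$\tilde O\big(N(\varepsilon N)^{-1/(7000q^4)}\big)\tag{4}$$

*quantum queries.*

If the circuit solves a promise problem with error at most $1/3$, take $\varepsilon=1/7$ and compare $F$ with $1/2$. The result is a total function that agrees with the problem on its promise and has complexity (4). This applies, for example, to $k$-fold Forrelation [13] for every fixed $k$.

### A. Algorithm

Set

$$k=2q,\quad D=4k+1,\quad W=3kD,\quad a=\big\lfloor(\varepsilon N)^{1/(31k^2)}\big\rfloor.\tag{5}$$

Since $W\le13.5k^2$, we have $31k^2W\le7000q^4$. It therefore suffices to achieve cost $\tilde O(Na^{-1/W})$. If $a<8^W$, reading the whole input does this. So assume $a\ge8^W$, which also gives $W\le\log N$. Set

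$$m=a^4,\qquad K=a^D=am^k,\qquad n=a^{4k+2},\qquad L=32a\ln K.\tag{6}$$

Note that $n^{6k}\le a^{30k^2}\le\varepsilon N/a$.

The algorithm has three steps. Step 1 writes $p$ as a combination of local terms. Each term can be estimated cheaply by amplitude estimation, or computed exactly by reading a small part of the input. Step 2 chooses canonical rounding boundaries that are close to few of the terms. Step 3 rounds all terms, and reads the input only for those few.

***Step 1.*** *Expand $p$ into local terms.*

(1.1)Partition the positions into $n$ *cells* of size at most $2N/n$. Group the cells into $m$ *blocks* of $n/m$ cells each. Let $\mathcal U$ be the family of all sets of at most $k$ cells, so $|\mathcal U|\le n^k$.

(1.2)

For $U\in\mathcal U$, let $x^U$ agree with $x$ on the cells in $U$ and be zero elsewhere. Put $p_U=p(x^U)$. Then

$$p(x)=\sum_{U\in\mathcal U}\alpha_Up_U,\qquad \alpha_U=\sum_{U'\in\mathcal U,\;U'\supseteq U}(-1)^{|U'\setminus U|},\qquad|\alpha_U|\le n^k.\tag{7}$$

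By (F1), it is enough to check this for a function $\psi$ that depends only on a set $U_0$ of at most $k$ cells. The sum $\sum_{U\subseteq U'}(-1)^{|U'\setminus U|}\psi(x^U)$ vanishes unless $U'\subseteq U_0$. By Möbius inversion, these sums add up to $\psi(x)$.

(1.3)

Put

$$h=\lceil3k\log_2n\rceil,\qquad R=2^{h+2},\qquad G=\lceil Rn^{2k}/\varepsilon\rceil,\qquad c_U=\lfloor Gp_U\rfloor.$$

Given shifts $s_U\in\{0,\dots,2^h-1\}$, define

$$r_U=\Big\lfloor\frac{c_U+4s_U}R\Big\rfloor,\qquad F=\frac RG\sum_{U\in\mathcal U}\alpha_Ur_U.\tag{8}$$

Exactly one shift $t_U\in\{0,\dots,2^h-1\}$ satisfies

$$c_U+4t_U\in\{-2,-1,0,1\}\pmod R.\tag{9}$$

It is determined by the contents of the cells in $U$. Call $U$ *critical* if $s_U=t_U$. The algorithm does not compute all the $t_U$.

***Step 2.*** *Choose the shifts, one bit at a time.*

(2.1)

Assign to each $U$ a fixed tuple $V(U)\in[m]^k$ of blocks that contain its cells. Fix a table of words $\omega^y\in\{0,1\}^{\mathcal U}$, indexed by $y\in[K]^a$, as in Lemma 2 below. The table does not depend on $x$.

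For $e=1,\dots,h$, perform (2.2) and (2.3).

(2.2)

For $V\in[m]^k$, let $A_V$ consist of those $U$ with $V(U)=V$ for which $s_U$ and $t_U$ agree in their first $e-1$ bits. Call $y$ *bad for $V$* if both of the following hold:

- $|A_V|\ge L$;
- $\omega^y_U$ equals the $e$-th bit of $t_U$ for more than three quarters of the $U\in A_V$.

By Lemma 2, fewer than $a$ indices are bad for each $V$.

Identify $[K]$ with $[m]^k\times[a]$. Let $C(V,j)$ be the $j$-th bad index for $V$, or $(1,\dots,1)$ if there are fewer than $j$. Every bad index lies in the range of $C$. Evaluating $C$ requires only the contents of $k$ blocks.

(2.3)

Compute the point $y$ of Lemma 1, finding the minima as described in Sec. III B (ii). For every $U$, set the $e$-th bit of $s_U$ to $\omega^y_U$.

***Step 3.*** *Compute $F$.*

(3.1)

For each $U$, run amplitude estimation on the masked input $x^U$, with error $1/G$ and failure probability $1/(100n^k)$. This gives an integer $c'_U$ with $|c'_U-c_U|\le1$.

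(3.2)

If

$$\Big\lfloor\frac{c'_U-1+4s_U}R\Big\rfloor=\Big\lfloor\frac{c'_U+1+4s_U}R\Big\rfloor,\tag{10}$$

this common value is $r_U$. Otherwise, read the cells in $U$ and compute $r_U$ exactly.

(3.3)

Output $F$ from Eq. (8).

### B. Complexity analysis

**(i) The output is canonical and accurate.** We first construct the table.

**Lemma 2.** *There are words $\omega^y\in\{0,1\}^{\mathcal U}$, $y\in[K]^a$, with the following property. For every $A\subseteq\mathcal U$ with $|A|\ge L$ and every $\tau\in\{0,1\}^A$, fewer than $a$ indices $y$ have $\omega^y$ agreeing with $\tau$ in more than $3|A|/4$ positions.*

*Proof.* Choose the words independently and uniformly, and fix a size $|A|=\ell\ge L$. By Hoeffding's inequality, $a$ given words all have such agreement with a given $\tau$ with probability at most $e^{-\ell a/8}$.

There are at most $K^{a^2}\le e^{\ell a/32}$ choices of $a$ indices. There are at most $(2n^k)^\ell$ pairs $(A,\tau)$. Since $k(4k+2)\le W$ and $a\ge8^W$, we have $\ln(2n^k)\le1+W\ln a\le a/16$. So the number of pairs is at most $e^{\ell a/16}$.

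The total failure probability is at most $\sum_{\ell\ge1}e^{-\ell a/32}<1$. ∎

In each round, $C$ is a function of $x$ and of the bits chosen earlier, and $y$ is a function of $C$. By induction, the shifts are functions of $x$ alone, and hence so is $F$.

For any shifts, $|Rr_U-Gp_U|\le R$. Eq. (7) then gives

$$|F-p(x)|\le n^{2k}R/G\le\varepsilon.$$

The chosen $y$ is bad for no $V$. Each round therefore shrinks every set $A_V$ of size at least $L$ to at most $3/4$ of its size. Since $(3/4)^hn^k\le1$, all these sets have size below $L$ after the last round. Thus

$$\#\{U:U\text{ is critical}\}<Lm^k.\tag{11}$$

**(ii) Step 2 costs $\tilde O(Na^{-1/W})$.** A *block query* returns the contents of one block and costs $O(N/m)$ ordinary queries. A *question of width $W$* is an OR of any number of conditions, each of which specifies the contents of at most $W$ blocks.

One comparison in Lemma 1 is a decision tree that reads at most $3Dk=W$ blocks. So, for a known set $Z\subseteq[K]$ and a known $w_0$, asking whether some $w\in Z$ satisfies $w\prec_uw_0$ is a question of width $W$.

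To find a minimum, list $[K]$ in random order and start from the first element. Repeatedly find the first listed element smaller than the current one, by binary search over prefixes of the list. The expected number of elements visited is at most $1+\ln K$.

All $h$ rounds together thus ask $O(haD\log^2K)$ questions in expectation. By Markov's inequality, we may stop after $T=\tilde O(a)$ questions, at the price of an error probability of $1/100$.

Answering each question by a separate subset search would be too expensive. The next lemma pays the setup cost only once.

**Lemma 3.** *Let $1\le g\le m$ and $\nu=(2m/g)^W$. Any $T$ adaptively chosen questions of width $W$ can be answered, with total error probability at most $1/100$, using*

$$O\Big(\big(Wg+T\sqrt{Wg\nu}\big)\log^2(2T\nu)\Big)$$

*quantum block queries.*

*Proof.* Let $B_i$ be the contents of block $i$, and put

$$|\varphi\rangle=\frac1{\sqrt m}\sum_i|i\rangle|B_i\rangle,\qquad|\pi\rangle=|\varphi\rangle^{\otimes Wg}.$$

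Preparing $|\pi\rangle$ costs $Wg$ block queries.

Reflecting about $|\pi\rangle$ is cheaper. The projectors $I-|\varphi\rangle\langle\varphi|$ on the $Wg$ registers commute, so each joint eigenspace is labeled by a string of $Wg$ bits. Reflecting a selected register about $|\varphi\rangle$ costs two block queries and acts as a phase query to this string. Compute the OR of the string by Grover search, apply a phase, and uncompute. This reflects about $|\pi\rangle$ to operator-norm error $\delta$, using $O(\sqrt{Wg}\log(1/\delta))$ block queries.

Given a question, mark a basis state if the blocks it lists satisfy one of the conditions. This takes no queries. If the answer is no, then $|\pi\rangle$ has no marked component.

If the answer is yes, fix a satisfied condition and split the registers into $W$ groups of $g$. A group contains a prescribed block with probability $1-(1-1/m)^g\ge g/(2m)$, and the groups are independent. So the marked probability is at least $1/\nu$.

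By (F2), $O(\sqrt\nu)$ reflections on one copy of $|\pi\rangle$ detect the second case with constant probability. Keep $O(\log 2T)$ copies, run the test coherently on all of them, and take the OR of the results. By (F3), we can record the answer and restore all copies, with norm error at most $1/(400T)$. It suffices to take $\delta$ inverse polynomial in $2T\nu$. The same copies then serve for the next question, and the errors add. ∎

Take $g=\lceil2ma^{-1/W}\rceil\le m$. Then $\nu\le a$ and $\sqrt g\le a^2$, so the number of block queries is

$$\tilde O\big(ma^{-1/W}+a\cdot a^2\cdot a^{1/2}\big)=\tilde O\big(ma^{-1/W}\big).\tag{12}$$

The direct evaluations of $C$ in Lemma 1 add at most $hDk$ block queries. Multiplying by $O(N/m)$ gives the claim.

**(iii) Step 3 costs $\tilde O(N/a)$.** Since $R\le8n^{3k}$, step (3.1) costs

$$\tilde O(n^kG)=\tilde O(n^{6k}/\varepsilon)=\tilde O(N/a).$$

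If Eq. (10) fails, then $c'_U+4s_U$ is $0$ or $-1$ modulo $R$. Since $|c'_U-c_U|\le1$, Eq. (9) shows that $U$ is critical. By Eq. (11), step (3.2) therefore reads at most

$$Lm^k\cdot\frac{2kN}n=\frac{64k\ln K}a\,N\tag{13}$$

entries. Which terms are read may vary between runs, but the values $r_U$ do not.

We abort any run that exceeds these bounds. The cutoff on the questions, Lemma 3 and step (3.1) each fail with probability at most $1/100$. Table I collects the costs, and Theorem 1 follows. ∎

**Table I.** Query cost of each step.

| Step | Operation | Queries |
|---|---|---|
| 1 | Expansion | $0$ |
| 2 | Choice of shifts | $\tilde O(Na^{-1/W})$ |
| 3.1 | Amplitude estimation | $\tilde O(N/a)$ |
| 3.2 | Reading critical terms | $\tilde O(N/a)$ |

## IV. A lower bound

The exponent in Theorem 1 must tend to one as $q$ grows, even when the circuit is classical.

**Theorem 2.** *For all $2\le q\le N$, there are an entry length and a nonadaptive classical $q$-query procedure, with acceptance probability $p$, for which the following holds. Let $\chi$ be any total Boolean function that equals $0$ when $p=0$ and equals $1$ when $p\ge1/2$.*

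- *For fixed $q$, computing $\chi$ needs $\Omega(N^{q/(q+1)})$ quantum queries.*
- *For $q=\lceil\log_2N\rceil$, computing $\chi$ needs $\tilde\Omega(N)$ quantum queries.*

*The same bounds hold for every canonical $1/5$-estimator of $p$.*

We use two published results.

*The $q$-sum bound.* For a sufficiently large modulus $\rho$, deciding whether some $q$ of $N$ elements of $\mathbb Z_\rho$ sum to zero takes $\Omega(N^{q/(q+1)})$ quantum queries for fixed $q$ [20]. For $q=\lceil\log_2N\rceil$ it takes $\tilde\Omega(N)$ queries [23].

*The Ramsey theorem for ordered hypergraphs* [24]. For finite ordered $q$-uniform hypergraphs $A$ and $B$, there is a finite ordered $q$-uniform hypergraph $\Gamma$ with the following property. For every two-coloring of the copies of $A$ in $\Gamma$, some copy of $B$ has all its copies of $A$ in one color. All copies are induced and order-preserving.

*Proof of Theorem 2.* Fix a sufficiently large $\rho>q$. For each $q$-uniform hypergraph $H$ on $[N]$, define $B_H$ on the lexicographically ordered vertex set $[N]\times\mathbb Z_\rho$. Its edges are the sets $\{(i,z_i):i\in I\}$, with $|I|=q$, such that

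$$I\in H\quad\text{or}\quad\sum_{i\in I}z_i=0.\tag{14}$$

Let $B$ be the ordered disjoint union of all the $B_H$.

Apply the Ramsey theorem successively, once for each ordered hypergraph on $N$ vertices. We obtain a hypergraph $\Gamma$ such that every two-coloring of its $N$-sets admits a copy of $B$ in which the color of an $N$-set depends only on the ordered hypergraph it induces.

The input entries are names of vertices of $\Gamma$. We add isolated vertices so that their number is a power of two. The procedure reads a uniformly random set of $q$ positions, and accepts if their entries form an edge.

Given $\chi$, color $\{v_1<\dots<v_N\}$ by $\chi(v_1,\dots,v_N)$, and fix a copy of $B$ as above. Inside it, $\chi$ on increasing tuples is a function $\chi^*$ of the induced hypergraph. Every $H$ occurs, since it is induced by the vertices $(i,1)$ of $B_H$. On a tuple that induces $H$, the probability $p$ equals the edge density of $H$. Hence $\chi^*(\emptyset)=0$, and $\chi^*(H)=1$ whenever $H$ has density at least $1/2$.

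Choose $H$ with as many edges as possible subject to $\chi^*(H)=0$. Its density is below $1/2$, and adding any nonempty set of new edges changes $\chi^*$ to $1$.

For $z\in\mathbb Z_\rho^N$, let $x(z)$ list the vertices $(1,z_1),\dots,(N,z_N)$ of our copy of $B_H$. By Eq. (14),

$$\chi(x(z))=1\iff\sum_{i\in I}z_i=0\text{ for some $q$-set }I\notin H.\tag{15}$$

A query to $x(z)$ costs two queries to $z$.

Given a $q$-sum instance, permute its positions at random and evaluate Eq. (15). With no zero sum, the value is always $0$. With a zero sum, the corresponding set lands outside $H$ with probability greater than $1/2$. A constant number of repetitions therefore solves $q$-sum, which proves the bounds on $\chi$.

Finally, a canonical $1/5$-estimator $F$ yields such a function $\chi$, by testing whether $F>1/4$. ∎

## V. Application in ADDE and ADKPCA algorithms

The two scores have more structure than a general circuit. For them, Lemma 1 with $a=2$ gives a quadratic saving. The method is repeated halving, as in the construction of deterministic $\varepsilon$-approximations [25].

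**Theorem 3.** *Let $v_1,\dots,v_J$ lie in the unit ball of a real Hilbert space, and let each be determined by at most $t$ deterministic queries. A canonical vector within $\varepsilon$ of their mean can be computed with $t\sqrt J\,\mathrm{poly}(\log(2J)/\varepsilon)$ quantum queries, independently of the dimension.*

### A. Algorithm

***Step 1.*** *Fix sign patterns and arrange the vectors.*

Let $\eta=\varepsilon/(2\log_2(2J))$, and let $K$ be the least power of two with $K\ge2J/\eta^2$. Put $s=\lceil40\eta^{-4}\ln K\rceil$. Fix $K^2$ words in $\{\pm1\}^s$, indexed by $[K]^2$, whose pairwise inner products are at most $\eta^2s/2$ in absolute value. Random words have this property with positive probability, by Hoeffding's inequality.

If $J\le s$, compute the mean exactly. Otherwise, pad the list with zeros to length $J'=2^js<2J$ and arrange it in rows of length $s$.

***Step 2.*** *Halve the list until one row remains.*

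Pair up the rows. For a pair $(u,u')$, a word $\omega$ keeps $u_l$ if $\omega_l=1$ and keeps $u'_l$ otherwise. Put $z_l=(u_l-u'_l)/2$. Call $\omega$ bad for the pair if $\|\sum_l\omega_lz_l\|>\eta s$.

Let $C:[K]\to[K]^2$ list the bad words of all pairs, with $\lfloor2/\eta^2\rfloor$ slots for each pair and a fixed value in unused slots. Find a word outside the range of $C$ by Lemma 1, and apply it to every pair.

***Step 3.*** *Read the last row, and output its mean multiplied by $J'/J$.*

### B. Complexity analysis

**(i) Proof of Theorem 3.** Suppose $\ell\ge1$ words are bad for one pair. Their Gram matrix has norm at most $s+\ell\eta^2s/2$. Summing over these words gives

$$\ell\eta^2s^2<\sum_\omega\Big\|\sum_l\omega_lz_l\Big\|^2\le\Big(s+\frac{\ell\eta^2s}2\Big)\sum_l\|z_l\|^2\le s^2+\frac{\ell\eta^2s^2}2.\tag{16}$$

Hence $\ell<2/\eta^2$, and the slots suffice.

The chosen word is canonical and is bad for no pair, so each round moves the mean by at most $\eta$. The final error is at most $2j\eta\le\varepsilon$.

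An evaluation of $C$ costs $O(st)$ queries. Each of the $j$ rounds needs $O(\log K)$ minima. Quantum minimum finding [26] obtains each of them with $O(\sqrt K\log K)$ comparisons and error probability $1/\mathrm{poly}(K)$. A comparison takes $O(\log K)$ evaluations. Multiplying these counts proves the theorem. ∎

**(ii) Classical procedures on short entries.** Consider a randomized $q$-query procedure with output in $[-1,1]$. By Hoeffding's inequality and a union bound over the $2^{Nb}$ inputs, some fixed list of $O(Nb/\varepsilon^2)$ random seeds reproduces its expectation within $\varepsilon/2$ on every input [27]. Applying Theorem 3 to the outputs for these seeds gives a canonical estimator with

$$q\sqrt{Nb}\;\mathrm{poly}\big(\log(Nb)/\varepsilon\big)\tag{17}$$

queries. In particular, Theorem 2 requires long entries.

**(iii) ADDE.** Suppose each query returns one matrix element in $[-1,1]$, and all $\sigma_j^2$ are at least a fixed constant $\sigma_0^2\le3/4$. Each summand of Eq. (2) is then a bounded Lipschitz function of $x^0_j$ and of the first two moments of column $j$.

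Choose $j$ at random and sample $O(\varepsilon^{-2})$ entries of that column. Truncate these entries and $x_j^0$ to $O(\log(1/\varepsilon))$ bits. Evaluate the summand, with the sample variance clipped below at $\sigma_0^2$. The expectation is within $O(\varepsilon)$ of $d^{-1}\ln P$. By Eq. (17), this normalized score has a canonical $\varepsilon$-estimator with

$$\sqrt{Md}\;\mathrm{poly}\big(\log(Md)/\varepsilon\big)\tag{18}$$

queries. Comparing it with a threshold gives a verdict that is a fixed function of the data. This verdict agrees with exact ADDE whenever the normalized score is more than $\varepsilon$ from the threshold.

For the lower bound, let $M\ge8$ and $\boldsymbol x^0=(1,\dots,1)$. Fix $\lceil M/2\rceil$ rows to $+1$, leave $\lfloor M/8\rfloor$ rows free in $\{\pm1\}$, and fix the rest to $-1$. Then $\mu_j\in[0,1/2]$, $\sigma_j^2=1-\mu_j^2$, and

$$\frac{\partial\ln P}{\partial\mu_j}=\frac{\mu_j}{1-\mu_j^2}+\frac1{(1+\mu_j)^2}\ge\frac49.\tag{19}$$

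There are at least $Md/16$ free entries. Raising half of them from $-1$ to $+1$ increases $d^{-1}\ln P$ by at least $1/36$.

Now take $\varepsilon<1/72$ and use the extremal argument of Ref. [10]. Among the inputs that have the same estimate as the input with no raised entry, choose one with the most raised entries. More than half of its free entries are unraised, and raising any one of them changes the estimate. By (F4), we need $\Omega(\sqrt{Md})$ quantum queries and $\Omega(Md)$ classical queries.

**(iv) ADKPCA.** Suppose each query returns a whole data point, $M\ge2$, and the kernel is positive semidefinite with $\|\phi\|\le1$. This includes the Gaussian kernel.

Apply Theorem 3 to the vectors $2^{-1/2}(\phi(\boldsymbol x^i),\phi(\boldsymbol x^i)\phi(\boldsymbol x^i)^T)$, with the Hilbert–Schmidt norm on the second component. This gives canonical approximations of $\mu$ and $S$. Eq. (3) is Lipschitz in these on bounded sets. So $f(\boldsymbol x^0)$ has a canonical $\varepsilon$-estimator with

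$$\sqrt M\;\mathrm{poly}\big(\log M/\varepsilon\big)\tag{20}$$

queries, for every dimension $d$.

For the lower bound, take the linear kernel with $d=1$, $x^0=0$ and training values in $\{0,1\}$. Then $f=0$ when $\mu=0$, and $f\ge\mu^2/2\ge1/8$ when $\mu\ge1/2$. For $\varepsilon<1/16$, the extremal argument gives $\Omega(\sqrt M)$ quantum queries and $\Omega(M)$ classical queries.

## VI. Conclusion

On finite data, amplitude estimation can be made canonical without a rounding promise and without reading the whole input. The saving is polynomial for every constant-query circuit, whenever $\varepsilon\ge N^{-1+\delta}$ for a fixed $\delta>0$. In the worst case, the saving is at most polylogarithmic once the circuit makes logarithmically many queries. For the ADDE and ADKPCA scores at constant accuracy, the saving is quadratic and is optimal up to logarithms.

Three limitations remain. Eq. (1) does not determine the power of $q$, and we have not optimized its constant. The Ramsey argument uses extremely long entries, so it does not settle the worst case for quantum circuits on bits. Finally, all our bounds count queries, and we do not claim a gate-efficient implementation.

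## Appendix A: Analysis of the digital-encoded state of Guo et al.

Step 1 of Ref. [6] is stated to prepare $d^{-1/2}\sum_j|j\rangle|\hat\mu_j\rangle$ with a number of oracle calls that does not depend on $M$. Take $d=1$ and entries in $\{0,1\}$. Suppose that on every input the output were close to a basis state with $|\hat\mu-\mu|\le1/5$. Measuring it would give a canonical estimator.

Choose an input of largest weight that has the same estimate as the all-zero input. Its weight is at most $2M/5$, and changing any one of its zeros changes the estimate. By (F4), $\Omega(\sqrt M)$ queries are necessary.

The discrepancy arises because phase estimation leaves a superposition of nearby values, entangled with its work registers, as Rall [7] observed for other algorithms. It concerns the intermediate state only. It does not rule out a randomized estimate of the final score at a cost independent of $M$. Theorem 3, run coherently for each $j$, prepares the stated state to constant accuracy with $\sqrt M\,\mathrm{poly}(\log M/\varepsilon)$ queries.
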